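\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\newcommand{\pr}{\mbox{pr}}
\newcommand{\var}{\mbox{var}}
\newcommand{\cov}{\mbox{cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{A short proof of asymptotic normality for estimators of space-time trend in extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira, Friederichs, de Haan, Neves and Schlather estimate a trend in extremes, a real extreme value index and a scale from the exceedances of one threshold shared by several dependent stations. An elementary proof of the asymptotic normality of these estimators is given. A variance bound and monotonicity reduce the estimators to sums over independent days, so that no weighted approximation of a tail empirical or quantile process is needed.

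Some errors in the original limit formulas are corrected, and the theorem for the trend is shown to need no domain of attraction condition.
\end{abstract}

\vspace{0.5cm} \noindent {\bf Key words}: Bahadur representation; Extreme value statistics; Moment estimator; Non-identical distribution; Scedasis; Spatial dependence.

\section{Introduction}

A single rainfall record contains few extremes, so it is natural to pool the records of neighbouring stations. The pooled observations are neither independent nor identically distributed. Ferreira, Friederichs, de Haan, Neves and Schlather (2017) proposed to treat them with one empirical threshold. Their main theoretical result is the asymptotic normality of the resulting estimators of the integrated trend (their Theorem 3.1) and of the extreme value index and scale (their Theorem 3.2). The purpose of this note is to give a simpler proof of both parts.

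The original proof adapts the weighted Gaussian approximation of the sequential tail empirical process from Einmahl, de Haan and Zhou (2016). It combines this with a Skorokhod construction, the uniform tail expansion of Drees, de Haan and Li (2006) and Vervaat's lemma, and then estimates a series of integrals. Einmahl, Ferreira, de Haan, Neves and Zhou (2022) follow the same route, add the joint law of the stations and treat a likelihood estimator. The theory of He and Einmahl (2024) for the moment estimator with independent heterogeneous data also rests on a weighted tail empirical process.

Our approach uses the fact that, on the probability scale, the threshold moves only within a window containing about $\surd k$ observations, where $k$ is the number of exceedances. Chebyshev's inequality controls the counts in that window. The effect of the threshold on the two empirical moments then follows from a single identity, since the derivative of each with respect to the threshold is a multiple of the moment one order lower. The bias is bounded by a telescoping sum. The only limit theorems used are those of Lyapunov and Donsker for sums of independent variables.

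The ingredients have precedents. The treatment of the threshold is that of Ghosh (1971) for sample quantiles, made uniform by P\'olya's monotonicity argument, and telescoping is the usual device behind Potter's bounds. Replacing a random threshold by a fixed one was used for the Hill estimator by Hsing (1991) and for average excesses by Stupfler (2019). Closest in method are Daouia, Hachem and Stupfler (2026), who develop this principle for mean excesses of heterogeneous data and apply it to the Hill estimator under heavy tails. For another way of avoiding tail processes, by coupling, see Bobbia, Dombry and Varron (2019). What is added here is one short argument that covers the trend process, both moments, every real index and dependent stations. No result of these papers is used.

The limits printed in Ferreira et al.\ (2017) contain errors that are visible already for independent and identically distributed data. We prove the corrected statements, and Section \ref{comp_sect} accounts for the differences.

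\section{Methodology}

\subsection{Theoretical Framework}

Let $X_i(s_j)$ be the observation on day $i=1,\ldots,n$ at station $s_j$ $(j=1,\ldots,m)$, with $m$ fixed and $N=nm$. The $n$ daily vectors are independent, and their laws may depend on $i$ and $n$. The marginal distribution functions $F_{i,s_j}$ and a reference distribution function $F_Z$ are continuous and share the right endpoint $x^*\in(0,\infty]$. Write $U_Z=\{1/(1-F_Z)\}^\leftarrow$, $\gamma_+=\gamma\vee0$ and $\gamma_-=\gamma\wedge0$. The functions $A$ and $\alpha$ below are positive, eventually non-increasing, and tend to zero.

The trend is described by positive continuous functions $c(\cdot,s_j)$ on $[0,1]$ such that
\begin{equation}\label{sced}
\sup_{n}\max_{i,j}\left|\frac{1-F_{i,s_j}(x)}{1-F_Z(x)}-c\left(\frac in,s_j\right)\right|
=O\left[A\left\{\frac1{1-F_Z(x)}\right\}\right]\qquad(x\uparrow x^*).
\end{equation}
They are integrated and normalized by
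\[
C_j(t)=\frac1m\int_0^tc(u,s_j)\,du,\qquad\sum_{j=1}^mC_j(1)=1 .
\]
For the extreme value parameters we also suppose that, for some $\gamma\in\R$ and some positive function $a_Z$, locally uniformly in $x>0$,
\begin{equation}\label{second}
\frac{U_Z(tx)-U_Z(t)}{a_Z(t)}=g(x)+O\{\alpha(t)\}\quad(t\to\infty),\qquad g(x)=\frac{x^\gamma-1}\gamma ,
\end{equation}
with $g=\log$ if $\gamma=0$. Ferreira et al.\ (2017) assume the usual second order condition: the remainder in \eqref{second} divided by $\alpha(t)$ converges, for each $x>0$, to $\int_1^xs^{\gamma-1}\int_1^su^{\rho-1}du\,ds$ with $\rho<0$. Such convergence is always locally uniform (de Haan and Ferreira 2006, Appendix B.3), so it implies \eqref{second}.

Throughout, $k=k(n)\to\infty$ and $k/n\to0$. Put $r=N/k$, $q=a_Z(r)/U_Z(r)$ and
\begin{align*}
\varepsilon&=A(r/2)+\max_j\sup_{|u-v|\le1/n}|c(u,s_j)-c(v,s_j)|+1/n,\\
\delta&=\varepsilon+\alpha(r)+|q-\gamma_+| .
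\end{align*}
We work with the variables
\[
V_{ij}=r\left[1-F_Z\{X_i(s_j)\}\right].
\]
The event $V_{ij}<u$ says that $X_i(s_j)$ exceeds the largest root of $1-F_Z(x)=u/r$. Hence \eqref{sced} gives, uniformly in $i$, $j$ and $0<u\le2$,
\begin{equation}\label{marg}
\pr(V_{ij}<u)=\frac ur\left\{c\left(\frac in,s_j\right)+O(\varepsilon)\right\}.
\end{equation}

Dependence between stations enters only through the limits
\begin{equation}\label{dep}
\sigma_{jj'}(u,v,t)=\lim_{n\to\infty}\frac1k\sum_{i\le nt}\pr(V_{ij}<u,\,V_{ij'}<v)\qquad(u,v,t\in[0,1]),
\end{equation}
which we suppose to exist. Section \ref{dep_sect} shows that they do in the model of Ferreira et al.\ (2017), and that they always do along subsequences. Let $W_1,\ldots,W_m$ be centred, jointly Gaussian processes with
\[
\cov\left[W_j\{u,C_j(t)\},W_{j'}\{v,C_{j'}(t')\}\right]=\sigma_{jj'}(u,v,t\wedge t').
\]
By \eqref{marg}, $\sigma_{jj}(u,v,t)=(u\wedge v)C_j(t)$. So each $W_j$ is a standard bivariate Wiener process, which we take continuous. Write $W(u)=\sum_{j=1}^mW_j\{u,C_j(1)\}$.

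\subsection{Estimation of the trend and the extreme value parameters}

The threshold $X_{N-k,N}$ is the $(k+1)$th largest of the $N$ observations, and $C_j$ is estimated by
\[
\hat C_j(t)=\frac1k\sum_{i\le nt}1_{\{X_i(s_j)>X_{N-k,N}\}} .
\]

\begin{theorem}\label{C_teo}
Suppose that \eqref{sced} and \eqref{dep} hold and that $\varepsilon\surd k\to0$. Then, in $D[0,1]$ and jointly for $j=1,\ldots,m$,
\[
\surd k\left\{\hat C_j(t)-C_j(t)\right\}\dto W_j\{1,C_j(t)\}-C_j(t)W(1).
\]
\end{theorem}

The index and the scale are estimated by applying the moment method of Dekkers, Einmahl and de Haan (1989) to the pooled sample. With $\phi(x,y)=\{2(1-x^2/y)\}^{-1}$ and
\[
M_N^{(l)}=\frac1k\sum_{i,j}\left\{\log\frac{X_i(s_j)}{X_{N-k,N}}\right\}^l1_{\{X_i(s_j)>X_{N-k,N}\}}\qquad(l=1,2),
\]
the estimators are
\[
\hat\gamma=M_N^{(1)}+1-\phi\big(M_N^{(1)},M_N^{(2)}\big),\qquad
\hat a_Z(r)=X_{N-k,N}\,M_N^{(1)}\,\phi\big(M_N^{(1)},M_N^{(2)}\big).
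\]
To describe their limits, let $h(u)=\int_u^1s^{-\gamma_--1}ds$ for $u>0$, and
\begin{align*}
L_1&=\int_0^1W(u)\,u^{-\gamma_--1}\,du-W(1),\\
L_2&=2\int_0^1W(u)\,h(u)\,u^{-\gamma_--1}\,du-\frac{2W(1)}{1-\gamma_-}.
\end{align*}

\begin{theorem}\label{g_teo}
Suppose that \eqref{sced}, \eqref{second} and \eqref{dep} hold and that $\delta\surd k\to0$. Then, jointly with each other and with the convergence in Theorem \ref{C_teo},
\[
\surd k\,(\hat\gamma-\gamma)\dto\left\{\gamma_+-2(1-\gamma_-)^2(1-2\gamma_-)\right\}L_1+\frac{(1-\gamma_-)^2(1-2\gamma_-)^2}2L_2,
\]
\begin{multline*}
\surd k\left\{\frac{\hat a_Z(r)}{a_Z(r)}-1\right\}\dto\gamma_+W(1)+(1-\gamma_-)\{1+2(1-2\gamma_-)\}L_1\\
-\frac{(1-\gamma_-)(1-2\gamma_-)^2}2L_2,
\end{multline*}
and $\surd k\,\{X_{N-k,N}-U_Z(r)\}/a_Z(r)\dto W(1)$.
\end{theorem}

Both theorems are proved in the Appendix.

\subsection{Statistical tests}

The limits needed for the two tests of Ferreira et al.\ (2017, Theorem 2.1) follow from Theorem \ref{C_teo} by continuous mapping.

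\begin{theorem}\label{test_teo}
Assume the conditions of Theorem \ref{C_teo}. If $C_j(1)=1/m$ for all $j$, then
\[
\surd k\left\{\hat C_j(1)-\frac1m\right\}\dto W_j\left(1,\frac1m\right)-\frac1m\sum_{j'=1}^mW_{j'}\left(1,\frac1m\right).
\]
If, for a given $j$, $C_j(t)=tC_j(1)$ for all $t$, then
\[
\sup_{0\le t\le1}\surd k\left|\hat C_j(t)-t\hat C_j(1)\right|\dto\sup_{0\le t\le1}\left|W_j\{1,tC_j(1)\}-tW_j\{1,C_j(1)\}\right|.
\]
\end{theorem}

In the second limit the terms in $W(1)$ have cancelled. What remains is a Brownian bridge multiplied by $C_j(1)^{1/2}$, whatever the dependence between stations.

\subsection{Extremal dependence}\label{dep_sect}

The standing condition (2) of Ferreira et al.\ (2017) requires that the standardized observations
\[
\tilde X_{ij}=\frac{X_i(s_j)-U_Z\{\lambda c(i/n,s_j)\}}{a_Z\{\lambda c(i/n,s_j)\}}
\]
be attracted to a Pareto process $\eta$ with marginal tail $(1+\gamma x)^{-1/\gamma}$. For two stations, possibly equal, and $x,y>0$, it says that uniformly in $i$ and $n$,
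\[
\lambda\,\pr(\tilde X_{ij}>x,\,\tilde X_{ij'}>y)\to\pr\{\eta(s_j)>x,\,\eta(s_{j'})>y\}\qquad(\lambda\to\infty).
\]
To deduce \eqref{dep}, fix $u,v,t\in(0,1]$ and $b>\max c$, and take $\lambda=r/b$ and $i=\lceil nt\rceil$. Let $x>0$ solve $(1+\gamma x)^{-1/\gamma}=uc(t,s_j)/b$. The events $\{V_{ij}<u\}$ and $\{\tilde X_{ij}>x\}$ are nested, and both have probability $uc(t,s_j)/r+o(1/r)$. So they differ by an event of probability $o(1/r)$, and the same can be done at $s_{j'}$. Thus $r\,\pr(V_{ij}<u,V_{ij'}<v)$ converges for each $t$. It is bounded by \eqref{marg}, and integration over $t$ gives \eqref{dep}.

Suppose now that nothing is assumed about the dependence. By \eqref{marg}, the normalized sums in \eqref{dep} are bounded, and their values at two points differ by $O(|u-u'|+|v-v'|+|t-t'|+\varepsilon)$. A diagonal argument over rational points shows that each subsequence has a further subsequence along which \eqref{dep}, and hence each theorem, holds. No more can be said in that generality. If two stations coincide for even $n$ and are independent copies for odd $n$, with identically distributed days, then $\surd k\{\hat C_1(1)-1/2\}$ has the two limit points $0$ and $N(0,1/4)$.

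\section{Comparison with the original statements}\label{comp_sect}

This section is not used in the proofs.

\begin{enumerate}
\item {\it Conventions.} In Ferreira et al.\ (2017) we read $n/k\to0$ as $k/n\to0$. We read $\gamma_-$ in the coefficients of the limits as $\gamma\wedge0$, and $q-\gamma_+$ in the growth condition in absolute value, as their proof requires. The factor $1/m$ in $C_j$ is that of Einmahl et al.\ (2022). Without it $U_Z(N/k)$ would be exceeded about $k/m$ times instead of $k$ times. If the factor is omitted, our theorems and proofs hold with $r=n/k$.

\item {\it The trend.} The original limit has $\sum_{j'}W_{j'}\{1,C_{j'}(t)\}$ in place of $W(1)$, although the last display of its proof has $W(1)$. For $m=1$ and identically distributed data this would give the variance $t(1-t)^2$, whereas $k\hat C_1(t)$ is hypergeometric and the correct value is $t(1-t)$. The same slip causes an extra term in the original limit for the second test. Our limits agree with those of Einmahl et al.\ (2022).

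\item {\it The index and the scale.} The substitution $u=(1+\gamma x)^{-1/\gamma}$ turns our integrals into the original ones. There, $-W(1)$ is missing from $L_1$, the term in $W(1)$ in $L_2$ has the opposite sign, and so do the contributions of $\phi$. For $m=1$, identically distributed data and $\gamma>0$, the printed limit for $\hat\gamma$ has variance $1+2\gamma^2$. Ours has the classical variance $1+\gamma^2$ of Dekkers, Einmahl and de Haan (1989).

\item {\it The hypotheses.} We do not need $\rho<0$ or $\gamma\ne\rho$, and Theorem \ref{C_teo} does not use \eqref{second}. For $m\ge2$ we have $r/2\ge n/k$, so the original condition $A(n/k)\surd k\to0$ implies ours, $A(r/2)\surd k\to0$. For $m=1$ ours is stronger. The original proof also uses levels down to $r/2$, and the following example shows that a condition at $r$ alone is not enough.

Take $m=1$, $c=1$, $\alpha(t)=t^{-2}$ and $b_p=2^{2^p}$. Let $A=b_p^{-3/2}$ on $[b_p,b_{p+1})$, and let $k=\lfloor n/b_p\rfloor$ for $b_{p-1}^3<n\le b_p^3$. Then $\{A(r)+\alpha(r)\}\surd k\to0$. Let the $V_{i1}$ be uniform on $(0,r)$, with one modification when $n=b_p^3$. Writing $\theta=r^{-3/4}$, shift the mass on $(1+\theta,1+2\theta)$ to $(1,1+\theta)$ if $i\le n/2$, and do the reverse if $i>n/2$. Condition \eqref{sced} holds. Along these $n$ we have $\theta\surd k\to\infty$, so in the proof of Theorem \ref{C_teo} the limit of $\Delta(z,1/2)$ becomes $(z+z\vee0)/2$, while that of $\Delta(z,1)$ is still $z$. The limit at $t=1/2$ therefore acquires the term $\max\{-W(1),0\}/2$, which has positive mean.
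\end{enumerate}

\section*{Appendix}

We take $n$ large. The letter $K$ and the $O$-terms involve constants that depend on neither $n$, $i$, $j$ nor the displayed arguments. The function $h$ is decreasing, with $h(1)=0$, $h'(1)=-1$ and $0\le h(u)\le-\log u$ on $(0,1]$.

The first result is deterministic. It is the only place where \eqref{second} is used.

\begin{proposition}\label{det_prop}
Suppose that \eqref{second} holds and $\delta\to0$. Then, uniformly over all $z$ for which $v=r\{1-F_Z(z)\}$ lies in $(0,2)$,
\[
\frac1q\log\frac z{U_Z(r)}=h(v)+O(\delta v^{-1/4}).
\]
\end{proposition}

\begin{proof}
Let $G(x)=\{U_Z(rx)-U_Z(r)\}/a_Z(r)$ and
\[
\ell(x)=\frac1q\log\frac{U_Z(rx)}{U_Z(r)}=\frac{\log\{1+qG(x)\}}q=\int_0^{G(x)}\frac{ds}{1+qs}.
\]
We have $U_Z(r/v'')\le z\le U_Z(r/v')$ whenever $0<v'<v<v''<2$. Letting $v',v''\to v$, we see that it suffices to prove
\begin{equation}\label{ell}
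\ell(x)=h(1/x)+O(\delta x^{1/4})\qquad(x\ge1/2).
\end{equation}
The last integral is a smooth function of $(q,G)$ where $1+qG>0$, and at $\{\gamma_+,g(x)\}$ it equals $h(1/x)$. So \eqref{second} gives \eqref{ell} for $1/2\le x\le2$.

For $x\ge2$ write $x=y^p$ with $p=\lfloor\log_2x\rfloor$ and $y\in[2,4]$, and put $I_\nu=G(y^{\nu+1})-G(y^\nu)$. Apply \eqref{second} at $t=ry^\nu$ with the arguments $y$ and $y^2$. Since $\alpha(t)\le\delta$, $g(y)\ge g(2)>0$ and $g(y^2)-g(y)=y^\gamma g(y)$, we get
\[
I_0=g(y)e^{O(\delta)},\qquad I_{\nu+1}/I_\nu=y^\gamma e^{O(\delta)}\quad(\nu\ge0).
\]
Consequently,
\[
G(x)=\sum_{\nu<p}I_\nu=e^{O(p\delta)}\sum_{\nu<p}y^{\nu\gamma}g(y)=x^{O(\delta)}g(x).
\]
If $\gamma>0$, then $q/\gamma=1+O(\delta)$, so $1+qG(x)=1+(x^\gamma-1)x^{O(\delta)}=x^{\gamma+O(\delta)}$. Hence $\ell(x)=\{1+O(\delta)\}\log x$, while $h(1/x)=\log x$. If $\gamma\le0$, then $0<q\le\delta$ and $0<g(x)=h(1/x)\le\log x$, so
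\[
|\ell(x)-h(1/x)|\le qG(x)^2+|G(x)-g(x)|\le K\delta x^{K\delta}(\log x)^2 .
\]
In both cases \eqref{ell} follows.
\end{proof}

Next define, for $0\le u\le2$ and $0\le t\le1$,
\[
T_j(u,t)=\frac1k\sum_{i\le nt}1_{\{V_{ij}<u\}},\qquad B_j(u,t)=\surd k\,\{T_j(u,t)-ET_j(u,t)\},
\]
and put $T(u)=\sum_jT_j(u,1)$ and $B(u)=\sum_jB_j(u,1)$. By \eqref{marg}, all $V_{ij}$ are positive almost surely. Summing \eqref{marg} over $i$ gives
\begin{equation}\label{mean}
ET_j(u,t)=u\{C_j(t)+O(\varepsilon)\},
\end{equation}
and integrating the bound $\pr(V_{ij}<u)\le Ku/r$ gives
\begin{equation}\label{mom}
E\left(V_{ij}^{-p}1_{\{V_{ij}<2\}}\right)=O(1/r)\qquad(0\le p\le3/4).
\end{equation}
For $l=1,2$ let $w_l=-(h^l)'$ on $(0,1)$, so that
\begin{equation}\label{layer}
\int_0^11_{\{v<u\}}w_l(u)\,du=h(v)^l1_{\{v<1\}}\qquad(v>0).
\end{equation}

We use Donsker's theorem in its form for triangular arrays (Prokhorov 1956). Let $\xi_{n1},\ldots,\xi_{nn}$ be independent, centred, and bounded by constants tending to zero. If $\sum_{i\le nt}\var(\xi_{ni})\to C(t)$ for each $t$, with $C$ continuous, then $\sum_{i\le nt}\xi_{ni}$ converges in distribution in $D[0,1]$ to a Wiener process evaluated at $C(t)$.

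\begin{proposition}\label{clt_prop}
Under \eqref{sced} and \eqref{dep}, the processes $B_j(1,\cdot)$ $(j=1,\ldots,m)$ and the variables $\int_0^1Bw_l$ $(l=1,2)$ converge jointly in distribution to $W_j\{1,C_j(\cdot)\}$ and $\int_0^1Ww_l$.
\end{proposition}

\begin{proof}
By independence of the days and \eqref{marg}, for $u,v\le1$,
\[
\cov\{B_j(u,t),B_{j'}(v,t')\}=\frac1k\sum_{i\le n(t\wedge t')}\pr(V_{ij}<u,\,V_{ij'}<v)+O(1/r).
\]
This tends to $\sigma_{jj'}(u,v,t\wedge t')$, which is therefore a covariance function, so the $W_j$ exist. Since $\var\{B_j(u,t)\}\le ET_j(u,t)\le Ku$, the covariances are bounded by $K(uv)^{1/2}$. As $\int_0^1u^{1/2}w_l(u)\,du<\infty$, dominated convergence shows that the covariances involving the two integrals also converge to those of the stated limit.

By \eqref{layer}, a fixed linear combination of the two integrals and finitely many $B_j(1,t)$ has the form $k^{-1/2}\sum_i(\xi_i-E\xi_i)$, where the $\xi_i$ are independent and $|\xi_i|\le K\sum_jV_{ij}^{-1/4}1_{\{V_{ij}<1\}}$. By \eqref{mom}, $k^{-3/2}\sum_iE|\xi_i|^3=O(k^{-1/2})$. Lyapunov's theorem now gives convergence of the finite-dimensional distributions. Each $B_j(1,\cdot)$ is tight by Donsker's theorem, and hence so is the whole vector.
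\end{proof}

\begin{proof}[Proof of Theorem \ref{C_teo}]
Fix $j$ and let
\[
\Delta(z,t)=\surd k\,\{T_j(1+z/\surd k,t)-T_j(1,t)\}.
\]
For fixed $z\in\R$ and $t$, its mean tends to $zC_j(t)$ by \eqref{mean}. It is $\pm k^{-1/2}$ times a sum of independent indicators, so its variance is at most $k^{-1/2}|E\Delta(z,t)|$. Thus $\Delta(z,t)\to zC_j(t)$ in probability.

Now $\Delta$ is monotone in each argument when the other is fixed, so on any rectangle it lies between the smallest and the largest of its four corner values. As the limit is continuous, a fine finite grid shows that the convergence is uniform for $t\in[0,1]$ and $z$ in bounded sets. By \eqref{mean}, with the same uniformity,
\begin{equation}\label{local}
\surd k\,\{T_j(1+z/\surd k,t)-C_j(t)\}=B_j(1,t)+zC_j(t)+o_P(1).
\end{equation}

Let $\hat v=r\{1-F_Z(X_{N-k,N})\}$. This is the $(k+1)$th smallest of the $V_{ij}$, so $T(u)>1$ if and only if $u>\hat v$. Summing \eqref{local} over $j$ at $t=1$,
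\[
\surd k\,\{T(1+z/\surd k)-1\}=B(1)+z+o_P(1),
\]
and the left side is positive exactly when $z>\surd k\,(\hat v-1)$. Since $B(1)=O_P(1)$, we may insert $z=-B(1)\pm\theta$ for any $\theta>0$. This yields
\begin{equation}\label{bahadur}
\surd k\,(\hat v-1)=-B(1)+o_P(1).
\end{equation}

Finally, whether or not there are ties, monotonicity of $F_Z$ gives
\[
T_j(\hat v,t)\le\hat C_j(t)\le T_j(\hat v+1/k,t).
\]
Applying \eqref{local} and \eqref{bahadur} to both bounds, we obtain, uniformly in $t$,
\[
\surd k\,\{\hat C_j(t)-C_j(t)\}=B_j(1,t)-C_j(t)B(1)+o_P(1).
\]
Proposition \ref{clt_prop} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{g_teo}]
By \eqref{bahadur} we may work on the event $\hat v<2$, and $\tau=h(\hat v)$ satisfies $\tau\surd k=B(1)+o_P(1)$. Proposition \ref{det_prop} gives $X_{N-k,N}/U_Z(r)=\exp[q\{\tau+O(\delta)\}]$. Hence
\begin{equation}\label{loc}
\surd k\,\frac{X_{N-k,N}-U_Z(r)}{a_Z(r)}=\frac{\surd k}q\left\{\frac{X_{N-k,N}}{U_Z(r)}-1\right\}=B(1)+o_P(1).
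\end{equation}

Consider the non-increasing functions
\[
S_l(y)=\frac1k\sum_{i,j}\{h(V_{ij})-y\}^l1_{\{h(V_{ij})>y\}}\qquad(l=0,1,2).
\]
Only pairs $(i,j)$ with $V_{ij}\le\hat v$ contribute to $M_N^{(l)}$ or to $S_l(\tau)$. For these pairs, Proposition \ref{det_prop} applied to $X_i(s_j)$ and to $X_{N-k,N}$ gives
\[
\frac1q\log\frac{X_i(s_j)}{X_{N-k,N}}=h(V_{ij})-\tau+O\big(\delta V_{ij}^{-1/4}\big),
\]
where $0\le h(V_{ij})-\tau\le KV_{ij}^{-1/4}$. Take positive parts, raise to the power $l$ and sum. By \eqref{mom} and Markov's inequality,
\begin{equation}\label{approx}
\left|q^{-l}M_N^{(l)}-S_l(\tau)\right|\le\frac{K\delta}k\sum_{i,j}V_{ij}^{-l/4}1_{\{V_{ij}<2\}}=O_P(\delta)\qquad(l=1,2).
\end{equation}

Let $\mu_l=\int_0^1h(u)^l\,du$, that is,
\[
\mu_0=1,\qquad\mu_1=\frac1{1-\gamma_-},\qquad\mu_2=\frac2{(1-\gamma_-)(1-2\gamma_-)}.
\]
At the fixed threshold $y=0$, relations \eqref{layer} and \eqref{mean} give
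\begin{equation}\label{fixed}
S_l(0)=\int_0^1Tw_l=\mu_l+\frac1{\surd k}\int_0^1Bw_l+O(\varepsilon)\qquad(l=1,2).
\end{equation}
We pass from $0$ to $\tau$ with the identity
\begin{equation}\label{shift}
S_l(\tau)=S_l(0)-l\int_0^\tau S_{l-1}(y)\,dy\qquad(l=1,2).
\end{equation}
If $S_{l-1}(0)$ and $S_{l-1}(\tau)$ both tend to $\mu_{l-1}$ in probability, then by monotonicity the integral in \eqref{shift} is $\tau\{\mu_{l-1}+o_P(1)\}$. For $l=1$ this is the case by \eqref{local} and \eqref{bahadur}, because $S_0(0)=T(1)$ and $S_0(\tau)=T(\hat v)$. For $l=2$ it then follows from \eqref{fixed} and \eqref{shift} with $l=1$. Combining \eqref{approx}--\eqref{shift},
\[
\surd k\left\{q^{-l}M_N^{(l)}-\mu_l\right\}=\int_0^1Bw_l-l\mu_{l-1}B(1)+o_P(1)\qquad(l=1,2).
\]
By Proposition \ref{clt_prop} these two variables converge to $L_1$ and $L_2$, jointly with \eqref{loc} and with the processes of Theorem \ref{C_teo}.

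It remains to apply the delta method. With $x=M_N^{(1)}/q$ and $y=M_N^{(2)}/q^2$,
\[
\hat\gamma=qx+1-\phi(x,y),\qquad\frac{\hat a_Z(r)}{a_Z(r)}=\frac{X_{N-k,N}}{U_Z(r)}\,x\,\phi(x,y).
\]
At $(\mu_1,\mu_2)$ we have
\[
\phi=1-\gamma_-,\quad\frac{\partial\phi}{\partial x}=2(1-\gamma_-)^2(1-2\gamma_-),\quad\frac{\partial\phi}{\partial y}=-\frac{(1-\gamma_-)^2(1-2\gamma_-)^2}2 .
\]
Moreover $\surd k\,(q-\gamma_+)\to0$, $\gamma_+\mu_1+\gamma_-=\gamma$ and $\mu_1(1-\gamma_-)=1$. Together with \eqref{loc}, this gives the stated limits.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Bobbia, B., Dombry, C. and Varron, D. (2019). The coupling method in extreme value theory. arXiv:1912.03155.

\item Daouia, A., Hachem, J. and Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: a derandomization theory. TSE Working Paper 26-1727.

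\item Dekkers, A. L. M., Einmahl, J. H. J. and de Haan, L. (1989). A moment estimator for the index of an extreme-value distribution. {\it Ann. Statist.} {\bf 17}, 1833--1855.

\item Drees, H., de Haan, L. and Li, D. (2006). Approximations to the tail empirical distribution function with application to testing extreme value conditions. {\it J. Statist. Plann. Inference} {\bf 136}, 3498--3538.

\item Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. {\it Ann. Statist.} {\bf 50}, 30--52. arXiv:2003.04265.

\item Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. {\it J. R. Statist. Soc.} B {\bf 78}, 31--51.

\item Ferreira, A., Friederichs, P., de Haan, L., Neves, C. and Schlather, M. (2017). Estimating space-time trend and dependence of heavy rainfall. arXiv:1707.04434.

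\item Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. {\it Ann. Math. Statist.} {\bf 42}, 1957--1961.

\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. New York: Springer.

\item He, Y. and Einmahl, J. H. J. (2024). Extreme value inference for general heterogeneous data. CentER Discussion Paper, Tilburg University.

\item Hsing, T. (1991). On tail index estimation using dependent data. {\it Ann. Statist.} {\bf 19}, 1547--1569.

\item Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. {\it Theory Probab. Appl.} {\bf 1}, 157--214.

\item Stupfler, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. {\it Extremes} {\bf 22}, 749--769.

\end{list}

\end{document}
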